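# Zero-Noise Limits and a Critical Window in Regulated Recycling-Rate Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what becomes of the regulated recycling-rate control problem of Xie and Gao when its volatility $\sigma$ tends to zero. We assume that the price-optimized profit is nonnegative, nondecreasing, continuous and integrable in the recycling rate $r\in[0,1)$. We also assume that it converges locally uniformly and is uniformly $O((1-r)^{-\beta})$ for some $\beta$ below the investment exponent $\gamma$. A single index, formed from the integral of the profit and any subsidy paid at full recycling, then has an explicit critical value. Below it, the value function converges to the deterministic one. Above it, the value diverges from every initial state. At the critical value a one-parameter family of further limits appears, and we compute how the parameter moves across the critical window. The possible finite limits are exactly the nonnegative, locally Lipschitz viscosity solutions of the deterministic Hamilton-Jacobi-Bellman (HJB) equation. In the original Cobb-Douglas model, with price elasticity tending to $2$ from below, the transition occurs at a distance of order $\sigma^{2\gamma-2}$ from $2$, in a window of width of order $\sigma^{4\gamma-2}$. Inside the window, the limiting optimal path from a high enough initial rate reaches full recycling in finite time, which is impossible in the deterministic model.

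**Keywords:** recycling rate, regulated diffusion, vanishing viscosity, boundary layer, Skiba point

**Contents.** 1 Introduction · 2 Motivation · 3 Stochastic model · 4 Zero-noise limits · 5 Examples · 6 Conclusion · A Proof of Proposition 3 · B Proof of Proposition 1

## 1 Introduction

A firm that replaces virgin material by recycled material lowers its unit cost and attracts demand, but it must keep investing to maintain its recycling rate. Schlosser, Chenavaz and Dimitrov [14] formulated this trade-off as a deterministic control problem, with dynamics related to those of Sethi [15]. Xie and Gao [17] added Brownian shocks of volatility $\sigma$, together with two regulators that keep the rate in $[0,1]$. They studied the resulting HJB equation for fixed $\sigma$.

In this article we ask whether the regulated model returns to the deterministic one as $\sigma\to0$, and what else it can converge to. The question arises because two features of the model meet at the same point. Investment loses its effect at full recycling, so a deterministic firm can never get there, whereas noise can carry the firm there. The unit cost also vanishes at full recycling, so under elastic demand the profit is singular there.

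Our strategy is to solve the HJB equation in a layer of width $\sigma^2$ at full recycling, where it reduces to a Bernoulli equation, and to match the layer with the solutions of the deterministic equation. The relevant solutions are infinite at the boundary and differ there only by a finite constant. We recover that constant from a linear equation for the difference of two value functions.

### 1.1 Contributions

Let $\gamma>1$ be the investment exponent, $\delta>0$ the decay rate, and $\nu=\sigma^2/2$. Let $G_\sigma$ be the profit rate at the optimal price. We allow a subsidy $C_U\ge0$ per unit of the upper regulator; in [17], $C_U=0$. Define

$$
\kappa_\sigma=\nu^{\gamma}C_U+\nu^{\gamma-1}\int_0^1G_\sigma(r)\,dr,
\qquad
\kappa^*=\Big(\frac{\delta}{\gamma-1}\Big)^{2\gamma-1}\Gamma\Big(\frac{2\gamma-1}{\gamma-1}\Big)^{1-\gamma}.
\tag{1}
$$

Under the monotonicity, integrability, growth and convergence assumptions (A1)–(A2) of Section 3.1, we prove the following.

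(i) The threshold $\kappa^*$ is sharp (Theorem 7). If $\limsup\kappa_\sigma<\kappa^*$, the value converges to the deterministic value. If $\liminf\kappa_\sigma>\kappa^*$, it is at least of order $\sigma^{-2\gamma}$ from every initial state.

(ii) The nonnegative, locally Lipschitz viscosity solutions of the deterministic equation are the deterministic value and a family $Q_\theta$, $\theta\in\mathbb R$. Every one of them is a zero-noise limit, and there are no other finite limits (Theorem 10). Inside the critical window, $\theta$ is an affine function of the subsidy with an explicit slope (Theorem 8).

(iii) The whole transition occurs in the model of [17], with no subsidy, when the price elasticity tends to $2$ from below (Theorem 11). We find its location to leading order, and its exact scale.

(iv) Inside the window, the limiting optimal path from a high initial rate reaches full recycling in finite time, with terminal speed $\delta/(\gamma-1)$. For sufficiently negative $\theta$, a threshold initial rate separates the firms that do so from those that do not (Proposition 12). Such a threshold is known as a Skiba point [16].

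### 1.2 Related literature

The closest work is [17], which does not let the volatility vary. Small-noise limits in control are classical. See Fleming [6], Crandall and Lions [5], and, for reflecting boundaries, Lions [12]. For state constraints and solutions that blow up at the boundary, see Lasry and Lions [11] and Han and Tu [8]. In the setting of [8], the limiting problem has a unique solution and the blow-up disappears in the limit. At an interface between two Hamiltonians there can be several solutions, and vanishing viscosity selects an extremal one [3, 10].

It is also known that a localized perturbation can leave an effective condition at a point. Galise, Imbert and Monneau [7] and Achdou and Le Bris [1] obtain such conditions in homogenization. Their Hamiltonians are coercive, and a cell problem supplies a finite boundary datum. Here coercivity fails at the boundary. Our cell problem only locates the threshold, and the limit is decided by changes of relative size $\sigma^{2\gamma}$ in the data.

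Two further ideas come from elsewhere. Critical couplings for ergodic Hamilton-Jacobi equations were studied by Ichihara [9] and by Chasseigne and Ichihara [4]. Our layer problem is an explicitly solvable problem of that kind. The appearance of a family of limits at a critical coupling is analogous to the construction of point interactions from resonant Schrödinger potentials [2]. We use no results from these three works.

### 1.3 Organization

Section 2 describes the deterministic problem and the solutions of its HJB equation. Section 3 sets up the stochastic problem. Section 4 contains the limit theorems, Section 5 gives examples, and Section 6 concludes. Two propositions on differential equations are proved in the appendices.

### 1.4 Notation

Throughout,

$$
q=\frac{\gamma}{\gamma-1},\qquad \mu=\frac{\delta}{\gamma-1},\qquad \nu=\frac{\sigma^2}{2}\le\frac14,\qquad y=1-r .
$$

The constants $\gamma>1$, $\delta>0$, $\alpha>0$ and $C_L\ge0$ are fixed. The letter $M$ denotes a constant independent of $\sigma$, which may change from line to line. Limits in $\sigma$ are taken along any sequence tending to $0$. Unless stated otherwise, convergence of functions of $r$ is locally uniform on $[0,1)$. We write $z^+=\max\{z,0\}$.

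## 2 Motivation

With investment $u\ge0$, the deterministic recycling rate follows

$$
\dot r=R(u,r):=\gamma u^{1/\gamma}(1-r)-\delta r .
$$

At price $p$, sales earn $[p-(1-r)c_v]\,a_0p^{-a_1}r^{a_2}$ per unit time, where $a_0,a_1,a_2,c_v>0$. The price does not affect the state, so it can be optimized pointwise. For $a_1>1$ this gives the profit

$$
c(a_1)\,r^{a_2}(1-r)^{1-a_1},\qquad c(a_1)=a_0c_v^{1-a_1}\frac{(a_1-1)^{a_1-1}}{a_1^{a_1}} .
\tag{2}
$$

More generally, let $G:[0,1)\to[0,\infty)$ be continuous and nondecreasing, with

$$
G(r)\le A(1-r)^{-\beta}\quad\text{for some }A>0\text{ and }\beta\in(1,\gamma).
\tag{3}
$$

For the profit (2), this condition means $a_1<1+\gamma$. The deterministic value is

$$
V_d(r_0)=\sup_u\ \limsup_{T\to\infty}\int_0^Te^{-\alpha t}\big(G(r(t))-u(t)\big)\,dt,\qquad r_0\in[0,1),
$$

where $u\ge0$ is locally integrable. Since $1-r(t)\ge(1-r_0)\exp(-\gamma\int_0^tu^{1/\gamma})$, the state never reaches $1$.

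The Hamiltonian is

$$
H(r,z)=\sup_{u\ge0}\{zR(u,r)-u\}=(\gamma-1)\big((1-r)z^+\big)^q-\delta rz .
$$

The supremum is attained at $u=((1-r)z^+)^q$, and the corresponding drift is $H_z(r,z)$. Let $\mathcal S$ be the set of nonnegative, locally Lipschitz functions on $[0,1)$ that are viscosity solutions of

$$
\alpha Q-H(r,Q')-G=0\quad\text{on }(0,1).
\tag{4}
$$

Holding the rate at $r$ requires the investment $m(r)=\big(\delta r/(\gamma y)\big)^\gamma$. For $0<r<1$, the convex function $H(r,\cdot)$ has minimum $-m(r)$, attained at $P_0(r)=(\delta r/\gamma)^{\gamma-1}y^{-\gamma}$. For $e>-m(r)$, the equation $H(r,z)=e$ has two roots

$$
P_-(r,e)<P_0(r)<P_+(r,e),
$$

which are $C^1$ in $(r,e)$. The drift is negative on the *lower branch* $P_-$ and positive on the *upper branch* $P_+$. The additional solutions of (4) are built from the upper-branch equation

$$
\Phi'=P_+(r,\alpha\Phi-G).
\tag{5}
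$$

**Proposition 1.** *Let $G$ be as above.*

*(i) $V_d\in\mathcal S$, and $V_d'=P_-(r,\alpha V_d-G)$ near $r=1$.*

*(ii) The solution $\Phi_0$ of (5) with $\Phi_0(\frac12)=V_d(\frac12)+1$ exists on $[\frac12,1)$ and exceeds $V_d$ there. For each $\theta\in\mathbb R$, exactly one solution $\Phi_\theta$ of (5) near $r=1$ satisfies $\Phi_\theta-\Phi_0\to\theta$ as $r\to1$. Moreover, $y^\gamma\Phi_\theta'\to\mu^{\gamma-1}$ and $\Phi_\theta-V_d\to\infty$ as $r\to1$.*

*(iii) Let $(s_\theta,1)\subset(0,1)$ be the largest interval to which $\Phi_\theta$ extends with $\Phi_\theta>V_d$. Let $Q_\theta$ be the continuous function on $[0,1)$ equal to $V_d$ on $[0,s_\theta)$ and to $\Phi_\theta$ on $(s_\theta,1)$. Every element of $\mathcal S$ other than $V_d$ is one of the $Q_\theta$. Also, $s_\theta\to1$ as $\theta\to-\infty$.*

The proof is in Appendix B. We set $Q_{-\infty}=V_d$ and $Q_{+\infty}\equiv+\infty$. The initial condition in (ii) only fixes the origin of $\theta$. Uniqueness for (5), and the behavior as $r\to1$, give

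$$
Q_\theta(\tfrac12)=V_d(\tfrac12)+1\iff\theta=0,
\qquad
Q_\theta\ge Q_{\theta'}\implies\theta\ge\theta' .
\tag{6}
$$

**Remark 1.** The following heuristic explains the index in (1). Noise can bridge a gap of order $\nu$ against the decay. Staying that close to full recycling costs about $m(1-\nu)$, which is of order $\nu^{-\gamma}$, per unit time. It earns an amount of order $C_U+\nu^{-1}\int_0^1G_\sigma$. The index compares these two quantities.

## 3 Stochastic model

### 3.1 Basic assumptions

For each $\sigma$, the *data* are a profit $G_\sigma$ and a subsidy $C_U=C_U(\sigma)\ge0$. We use the following assumptions.

**(A1)** Each $G_\sigma:[0,1)\to[0,\infty)$ is continuous, nondecreasing and integrable, and satisfies (3) with $A$ and $\beta$ independent of $\sigma$.

**(A2)** $G_\sigma\to G$ locally uniformly on $[0,1)$.

The limit $G$ satisfies the conditions of Section 2, but it need not be integrable.

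### 3.2 Joint stochastic control framework

The state is a weak solution in $[0,1]$ of

$$
dr=R(u,r)\,dt+\sigma\,dW+dL-dU,\qquad r(0)=r_0 .
$$

The control $u\ge0$ is progressively measurable and almost surely locally integrable. The regulators $L$ and $U$ are continuous and nondecreasing, start at zero, and increase only when $r=0$ and $r=1$, respectively. With the price optimized pointwise, the value is

$$
V_\sigma(r_0)=\sup_u\ \limsup_{T\to\infty}\ \mathbb E\int_0^Te^{-\alpha t}\big[(G_\sigma(r)-u)\,dt-C_L\,dL+C_U\,dU\big].
$$

By the occupation times formula, the state spends zero time at $r=1$, and $\int_0^TG_\sigma(r)\,dt<\infty$ almost surely.

### 3.3 Hamilton-Jacobi-Bellman equation

The HJB equation is

$$
\nu Q''+H(r,Q')+G_\sigma=\alpha Q,\qquad Q'(0)=C_L,\quad Q'(1)=C_U .
\tag{7}
$$

Proposition 2 of [17] is stated for solutions in $C^2[0,1]$, but such solutions cannot exist when $G_\sigma$ is unbounded. We work in $W^{2,1}(0,1)$ and prove what we need. Any such solution is $C^1$ on $[0,1]$ and $C^2$ on $[0,1)$.

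**Lemma 2 (Verification).** *If $Q\in W^{2,1}(0,1)$ solves (7), then $Q=V_\sigma$, and the feedback $u^*=((1-r)Q'(r)^+)^q$ is optimal.*

*Proof.* Itô's formula holds for $C^1$ functions with absolutely continuous derivative, by the Itô-Tanaka and occupation times formulas [13, Section VI.1]. Since $Q'R(u,r)-u\le H(r,Q')$, it gives

$$
\int_0^Te^{-\alpha t}\big[(G_\sigma-u)\,dt-C_L\,dL+C_U\,dU\big]
\le Q(r_0)-e^{-\alpha T}Q(r(T))+\sigma\int_0^Te^{-\alpha t}Q'(r)\,dW,
$$

with equality for $u^*$. The feedback $u^*$ is bounded, so Girsanov's theorem provides a weak solution for it. Both $Q$ and $Q'$ are bounded. Taking expectations and letting $T\to\infty$ completes the proof. ∎

Near full recycling we use the variable $y$. Put $v(y)=Q(1-y)$, $w=-v'$, $g(y)=G_\sigma(1-y)$ and $h(y,z)=H(1-y,z)$. Then (7) becomes

$$
\nu w'=h(y,w)+g-\alpha v,\qquad w(0)=C_U,\quad w(1)=C_L .
\tag{8}
$$

Given a second set of data with the same $\sigma$, marked by tildes, write

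$$
\Delta g=\tilde g-g,\qquad \Delta C_U=\tilde C_U-C_U,\qquad N_\sigma=|\Delta C_U|+\frac1\nu\int_0^\nu|\Delta g|\,dy .
$$

The difference $D=\tilde v-v$ solves the linear problem

$$
\nu D''-bD'+\Delta g=\alpha D,\qquad -D'(0)=\Delta C_U,\quad D'(1)=0,
\tag{9}
$$

where $b(y)=\int_0^1h_z\big(y,w+\lambda(\tilde w-w)\big)\,d\lambda$.

**Proposition 3.** *Under (A1), problem (7) has a solution in $W^{2,1}(0,1)$, and the following estimates hold.*

*(i) $v\ge-M\sqrt\nu$ and $0\le w\le M\big(y^{-\gamma}+y^{-1}(v^+)^{1/q}\big)$.*

*(ii) If $\kappa_\sigma\le\bar\kappa$, then $v\le M\nu^{-\gamma}$ and $w\le M\nu^{1-\gamma}/(\nu+y)$.*

*(iii) If both sets of data satisfy (A1) and have index at most $\bar\kappa$, then $|b|\le M(1+y/\nu)$ and*

$$
\|D\|_\infty\le M\Big(N_\sigma+\sup_{[\nu,1]}|\Delta g|\Big).
$$

*In (ii) and (iii), $M$ may depend on $\bar\kappa$.*

The proof is in Appendix A. By Lemma 2, $v(y)=V_\sigma(1-y)$.

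## 4 Zero-noise limits

We first locate the threshold, then resolve the critical window, and finally describe the optimal paths. Lemmas 4–6 do not use Proposition 1.

### 4.1 The threshold

**Lemma 4.** *Under (A1)–(A2), every sequence has a subsequence along which either $\min V_\sigma=V_\sigma(0)\to\infty$, or $V_\sigma$ converges to an element of $\mathcal S$ with $V_\sigma'$ locally uniformly bounded.*

*Proof.* By Proposition 3(i), $0\le V_\sigma'\le M_\eta(1+V_\sigma^+)$ on $[0,1-\eta]$. If $V_\sigma(0)$ is bounded along a subsequence, Gronwall's inequality and the Arzelà-Ascoli theorem give a nonnegative, locally Lipschitz limit. A locally uniform limit of classical solutions of (7) is a viscosity solution of (4), by the vanishing viscosity theorem [5]. ∎

Define

$$
Z(\xi)=\int_0^\infty(\xi+x)^qe^{-\mu x}\,dx .
$$

Then $Z'=\mu Z-\xi^q$, $Z\ge\xi^q/\mu$, and $Z(0)^{1-\gamma}=\kappa^*$.

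**Lemma 5 (Boundary layer).** *Assume (A1) and $\kappa_\sigma\to\kappa<\infty$. There is a unique pair $(\Lambda,Y)$, with $\Lambda\in\mathbb R$ and $Y\ge0$ on $[0,\infty)$, such that*

$$
Y'=(\gamma-1)(\xi Y)^q-\delta Y-\Lambda,\qquad Y(0)=\kappa,\quad Y(\infty)=0 .
\tag{10}
$$

*We have $\alpha\nu^\gamma V_\sigma\to\Lambda$ uniformly on $[0,1]$, and $Y_\sigma(\xi):=\nu^\gamma w(\nu\xi)\to Y(\xi)$ locally uniformly on $(0,\infty)$. If $\kappa>\kappa^*$, then $\Lambda>0$. If $\kappa\le\kappa^*$, then $\Lambda=0$ and*

$$
Y(\xi)=\big[Z(\xi)+(\kappa^{1-q}-Z(0))e^{\mu\xi}\big]^{1-\gamma},
\tag{11}
$$

*with the convention that $Y\equiv0$ when $\kappa=0$.*

*Proof.* Proposition 3(ii) gives $0\le Y_\sigma\le M/(1+\xi)$ and

$$
0\le v(0)-v(1)\le M\nu^{1-\gamma}\log(1+1/\nu).
$$

Together with the bounds on $v$, this shows that along a subsequence $\alpha\nu^\gamma v$ converges uniformly to a constant $\Lambda\ge0$. Integrating (8) and using $(\gamma-1)q=\gamma$, we get

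$$
Y_\sigma(\xi)=\kappa_\sigma-\nu^{\gamma-1}\int_{\nu\xi}^1g\,dy+\int_0^\xi\big[(\gamma-1)(xY_\sigma)^q-\delta(1-\nu x)Y_\sigma-\alpha\nu^\gamma v(\nu x)\big]dx .
$$

The second term is $O(\nu^{\gamma-\beta}\xi^{1-\beta})$, and the last integrand is bounded. Along a further subsequence, $Y_\sigma$ therefore converges to a solution of (10).

Suppose two solutions of (10) have $\Lambda_1<\Lambda_2$. ODE comparison gives $E=Y_1-Y_2\ge0$, and hence $E'\ge-\delta E+\Lambda_2-\Lambda_1$. This contradicts $E(\infty)=0$. So the pair is unique, and the whole sequence converges.

The function $Z^{1-\gamma}$ solves (10) with $\Lambda=0$ and initial value $\kappa^*$. If $\kappa\le\kappa^*$, comparison gives $Y\le Z^{1-\gamma}\le\mu^{\gamma-1}\xi^{-\gamma}$. Then $Y'\to-\Lambda$ at infinity, which forces $\Lambda=0$.

Conversely, let $\Lambda=0$ and $\kappa>0$. Then $Y>0$, and $Y^{1-q}$ solves the same linear equation as $Z$. This gives (11). Since $Z$ grows polynomially, the bracket in (11) stays positive only if $\kappa\le\kappa^*$. ∎

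To carry this information out of the layer, let $f(x)=(\gamma-1)x^q-\delta x$. For $x\ge0$,

$$
y^\gamma h(y,xy^{-\gamma})=f(x)+\delta yx,\qquad h_z(y,xy^{-\gamma})=f'(x)+\delta y .
\tag{12}
$$

Fix $x_1$ with $(\delta/\gamma)^{\gamma-1}<x_1<\mu^{\gamma-1}$. Then $f(x_1)<0$ and $b_0:=f'(x_1)>0$. Put $X_\sigma(y)=y^\gamma w(y)$.

**Lemma 6.** *Assume (A1)–(A2). There are $\xi_1>0$ and $y_1\in(0,1)$, independent of $\sigma$, with the following properties.*

*(i) If $\nu\xi_1\le y<y'\le y_1$ and $X_\sigma(y)<x_1$, then $X_\sigma(y')<x_1$.*

*(ii) If $\kappa_\sigma\to\kappa<\kappa^*$, then $V_\sigma(0)$ is bounded, and every subsequential limit $Q$ satisfies $y^\gamma Q'\le x_1$ almost everywhere on $(1-y_1,1)$.*

*Proof.* By (8) and (12),

$$
\nu X_\sigma'=f(X_\sigma)+(\gamma\nu/y+\delta y)X_\sigma+y^\gamma(g-\alpha v).
$$

At a point of $[\nu\xi_1,y_1]$ where $X_\sigma=x_1$, the right side is at most

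$$
f(x_1)+(\gamma/\xi_1+\delta y_1)x_1+Ay_1^{\gamma-\beta}+My_1^\gamma .
$$

This is negative for large $\xi_1$ and small $y_1$, which proves (i).

If $\kappa<\kappa^*$, then $Y$ decays exponentially by (11). Choose $\xi_2\ge\xi_1$ with $\xi_2^\gamma Y(\xi_2)<x_1$. Since $X_\sigma(\nu\xi_2)=\xi_2^\gamma Y_\sigma(\xi_2)$, part (i) gives $X_\sigma<x_1$ on $[\nu\xi_2,y_1]$ for small $\sigma$. Integrating (8) over $[y_1/2,y_1]$ now bounds the integral of $v$ over that interval. As $v$ is nonincreasing, $V_\sigma(0)=v(1)$ is bounded. The bound on $X_\sigma$ passes to the limit. ∎

**Theorem 7 (Sharp threshold).** *Assume (A1)–(A2).*

*(i) Every sequence has a subsequence along which $V_\sigma\to Q_\theta$ for some $\theta\in[-\infty,\infty]$.*

*(ii) If $\limsup\kappa_\sigma<\kappa^*$, then $V_\sigma\to V_d$.*

*(iii) If $\liminf\kappa_\sigma>\kappa^*$, then $\liminf\sigma^{2\gamma}\min_{[0,1]}V_\sigma>0$.*

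*Proof.* Part (i) follows from Lemma 4 and Proposition 1.

For (ii), pass to a subsequence along which $\kappa_\sigma$ converges and $V_\sigma\to Q_\theta$. Lemma 6(ii) excludes $\theta=+\infty$. It also excludes real $\theta$, because $y^\gamma\Phi_\theta'\to\mu^{\gamma-1}>x_1$.

For (iii), choose $\kappa$ with $\kappa^*<\kappa<\liminf\kappa_\sigma$, and multiply $G_\sigma$ and $C_U$ by $\kappa/\kappa_\sigma$. For small $\sigma$ this preserves (A1) and does not increase the value. The new index is $\kappa$, so Lemma 5 applies with $\Lambda>0$. ∎

### 4.2 The critical window

Define $\ell>0$ by

$$
\frac1\ell=\int_0^\infty e^{-\mu\xi}\Big(\frac{Z(\xi)}{Z(0)}\Big)^\gamma d\xi .
\tag{13}
$$

**Theorem 8 (Shift inside the window).** *Let two families of data satisfy (A1)–(A2) with the same $G$. Suppose that $V_\sigma\to Q_\theta$ with $\theta\in\mathbb R$, and that*

*(a) $N_\sigma$ is bounded;*

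*(b) $\sup_{[\eta\nu,1]}|\Delta g|\to0$ for every $\eta\in(0,1]$;*

*(c) $\Delta C_U+\nu^{-1}\int_0^\nu\Delta g\,dy\to\tau$.*

*Then $\tilde V_\sigma\to Q_{\theta+\ell\tau/\alpha}$.*

*Proof.* *Step 1: the second limit has a real parameter.* Theorem 7 forces $\kappa_\sigma\to\kappa^*$. By (a) and (b), $\tilde\kappa_\sigma\to\kappa^*$ as well. Proposition 3(iii) shows that $D=\tilde v-v$ is uniformly bounded. Pass to a subsequence along which $\tilde V_\sigma\to Q_{\tilde\theta}$. The difference $Q_{\tilde\theta}-Q_\theta$ is bounded, while $Q_\theta-V_d$ is not, so $\tilde\theta\in\mathbb R$. It suffices to show that $\tilde\theta-\theta=\ell\tau/\alpha$.

*Step 2: the coefficient $b$ is positive outside the layer.* Choose $y_2\in(0,y_1/2]$ such that $y^\gamma Q_\theta'$ and $y^\gamma Q_{\tilde\theta}'$ exceed $x_1$ for $y\le2y_2$. The integral $\int_{y_2}^{2y_2}w\,dy$ converges to the corresponding increment of $Q_\theta$. Hence, for small $\sigma$, $X_\sigma>x_1$ somewhere in $[y_2,2y_2]$. Lemma 6(i) then gives $X_\sigma\ge x_1$ throughout $[\nu\xi_1,y_2]$. The same holds for $\tilde X_\sigma$.

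By (12), $b\ge b_0$ on $[\nu\xi_1,y_2]$. By Proposition 3(iii), $|b|\le M$ on $[0,\nu\xi_1]$. Therefore $\rho(y)=\exp(-\nu^{-1}\int_0^yb)$ satisfies

$$
\rho(x)/\rho(y)\le Me^{-b_0(x-y)/\nu},\qquad 0\le y\le x\le y_2 .
\tag{14}
$$

*Step 3: $D$ converges up to the boundary.* Equation (9) reads $(\nu\rho D')'=\rho(\alpha D-\Delta g)$. Thus

$$
-D'(y)=-\frac{\rho(y_2)}{\rho(y)}D'(y_2)+\frac1\nu\int_y^{y_2}\frac{\rho(x)}{\rho(y)}\big(\alpha D-\Delta g\big)(x)\,dx .
\tag{15}
$$

The number $D'(y_2)$ is bounded, by Proposition 3(i). By (14), (a) and (b), we get $|D'|\le M$ on $[0,y_2]$. So $D$ converges uniformly on this closed interval. Its limit is $(Q_{\tilde\theta}-Q_\theta)(1-y)$ for $y>0$, and hence $\tilde\theta-\theta$ at $y=0$. In particular, $D(\nu\xi)\to\tilde\theta-\theta$ for each $\xi\ge0$.

*Step 4: passage to the limit.* By Lemma 5, both $Y_\sigma$ and $\tilde Y_\sigma$ converge to $Z^{1-\gamma}$. Hence, boundedly on bounded sets of $\xi>0$,

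$$
b(\nu\xi)\to\gamma\xi^q/Z-\delta=\mu-\gamma Z'/Z .
$$

It follows that $\rho(\nu\xi)\to e^{-\mu\xi}(Z(\xi)/Z(0))^\gamma$. At $y=0$, equation (15) gives

$$
\Delta C_U+\frac1\nu\int_0^{y_2}\rho\,\Delta g\,dy=\alpha\int_0^{y_2/\nu}\rho(\nu\xi)D(\nu\xi)\,d\xi+o(1).
$$

By (14) and dominated convergence, the right side tends to $\alpha(\tilde\theta-\theta)/\ell$. On the left, $|\rho-1|\le M\eta$ on $[0,\eta\nu]$, and $[\eta\nu,y_2]$ contributes $o(1)$ by (b) and (14). By (a)–(c), the left side is therefore $\tau+O(\eta)+o(1)$. Letting $\eta\to0$ completes the proof. ∎

To apply Theorem 8, we need one family of data inside the window.

**Lemma 9.** *Let the data depend on a parameter $k\in[\kappa^*/2,2\kappa^*]$. Suppose that (A1)–(A2) and $\kappa_\sigma\to k$ hold uniformly in $k$, with a common limit $G$. Suppose also that, for fixed $\sigma$, the data are continuous in $k$ for the distance $N_\sigma+\sup_{[\nu,1]}|\Delta g|$. Then there are $k_\sigma\to\kappa^*$ for which $V_\sigma\to Q_0$.*

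*Proof.* By Proposition 3(iii), $V_\sigma(\frac12)$ is continuous in $k$. By Theorem 7, it tends to $V_d(\frac12)$ at $k=\kappa^*/2$ and to infinity at $k=2\kappa^*$. For small $\sigma$, choose $k_\sigma$ with $V_\sigma(\frac12)=V_d(\frac12)+1$. By Theorem 7(i) and (6), $V_\sigma\to Q_0$. Parts (ii) and (iii) of Theorem 7 then give $k_\sigma\to\kappa^*$. ∎

**Theorem 10 (Every solution is a limit).** *Assume (A1)–(A2) and $\nu^{\gamma-1}\int_0^1G_\sigma\to0$. There is a critical subsidy $C^*(\sigma)\sim\kappa^*\nu^{-\gamma}$ such that*

$$
C_U-C^*(\sigma)\to\tau\in[-\infty,\infty]\quad\Longrightarrow\quad V_\sigma\to Q_{\ell\tau/\alpha}.
$$

*For every $G$ as in Section 2, we have $\mathcal S=\{Q_\theta:-\infty\le\theta<\infty\}$. This is exactly the set of finite zero-noise limits under (A1)–(A2).*

*Proof.* Apply Lemma 9 with $C_U=k\nu^{-\gamma}$, and put $C^*=k_\sigma\nu^{-\gamma}$. For finite $\tau$, use Theorem 8 with $\Delta g=0$. The value is nondecreasing in $C_U$. So for $\tau=\pm\infty$, comparison with every finite $\tau$, together with (6), identifies each subsequential limit as $Q_{\pm\infty}$.

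For any $G$ as in Section 2, the profits $G_\sigma=\min\{G,G(1-\nu)\}$ satisfy (A1)–(A2), and $\nu^{\gamma-1}\int_0^1G_\sigma=O(\nu^{\gamma-\beta})$. Thus each $Q_\theta$ with $\theta<\infty$ is a limit, and it lies in $\mathcal S$ by Lemma 4. Proposition 1 gives the reverse inclusion. ∎

The subsidy is not needed for this behavior.

**Theorem 11 (The original model).** *Let $C_U=0$. Let $G_\sigma$ be the profit (2), with $a_0,a_2,c_v$ fixed and $a_1=a_1(\sigma)\in(1,2)$ tending to $2$. Let $Q_\theta$ be the family associated with the profit (2) at $a_1=2$. There is a critical elasticity*

$$
a^*(\sigma)=2-(1+o(1))\,\frac{a_0}{4c_v\kappa^*}\,\nu^{\gamma-1}
$$

*such that*

$$
\frac{a_1-a^*(\sigma)}{\nu^{2\gamma-1}}\to\tau\in[-\infty,\infty]
\quad\Longrightarrow\quad
V_\sigma\to Q_\theta,\qquad\theta=\frac{4c_v(\kappa^*)^2\ell}{a_0\alpha}\,\tau .
$$

*Proof.* Write $c_2=c(2)=a_0/(4c_v)$ and $x=2-a_1$. Assumptions (A1)–(A2) hold, since $G_\sigma\le M/y$. Euler's beta integral gives

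$$
\int_0^1G_\sigma\,dr=c(a_1)\frac{\Gamma(a_2+1)\Gamma(x)}{\Gamma(a_2+1+x)}\sim\frac{c_2}{x}.
$$

Lemma 9, applied with $x=c_2\nu^{\gamma-1}/k$, yields an elasticity $a^*$ with the stated asymptotics for which the limit is $Q_0$.

Let $\tau$ be finite. We compare $a_1$ with $a^*$ by integrating

$$
\partial_ag=g\cdot\Big(\log\frac1y+\log\frac{a-1}{ac_v}\Big)
\tag{16}
$$

over the elasticity $a$. Uniformly for $a$ between $a^*$ and $a_1$, we have $x=2-a\sim c_2\nu^{\gamma-1}/\kappa^*$, so $x\log\nu\to0$. Consequently,

$$
\int_0^\nu y^{x-1}\log\frac1y\,dy=\nu^x\Big(\frac1{x^2}+\frac{\log(1/\nu)}{x}\Big)\sim\frac1{x^2},
\qquad
\int_0^\nu y^{x-1}dy\le\frac1x .
$$

It follows that $\int_0^\nu\partial_ag\,dy\sim c_2/x^2$, and hence

$$
\frac1\nu\int_0^\nu\Delta g\,dy\to\frac{(\kappa^*)^2}{c_2}\,\tau .
$$

For small $\sigma$, the derivative (16) is positive on $(0,\nu]$, so $N_\sigma$ is bounded. On $[\eta\nu,1]$ we have $|\Delta g|\le M_\eta\nu^{2\gamma-2}\log(1/\nu)\to0$. Theorem 8 gives the result for finite $\tau$.

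Finally, (16) is bounded below uniformly for $a\in[\frac32,2)$ and $y\in(0,1]$. Raising the elasticity from $a'$ to $a$ therefore lowers the value by at most $M(a-a')$, which tends to zero here. The cases $\tau=\pm\infty$ follow by comparison, as in Theorem 10. ∎

### 4.3 Optimal paths

Let $r_\sigma^*$ be the optimal state process of Lemma 2, started at $r_0$. Its drift is $H_z(r,V_\sigma'(r))$.

**Proposition 12.** *Assume (A1)–(A2) and $V_\sigma\to Q_\theta$ with $\theta\in\mathbb R$.*

*(i) If $s_\theta<r_0<1$, then $r_\sigma^*$ converges in probability, uniformly on bounded time intervals, to a deterministic path. This path solves $\dot r=H_z(r,\Phi_\theta'(r))$ until it reaches $1$. It does so in finite time, with terminal speed $\mu$, and remains there.*

*(ii) If $\theta$ is sufficiently negative and $r_0<s_\theta$, then $\mathbb P(\sup_{t\le T}r_\sigma^*(t)<s_\theta)\to1$ for every $T$.*

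*Proof.* We first show that $V_\sigma'\to Q_\theta'$ locally uniformly on any open interval where $Q_\theta$ stays on one branch. Consider the upper branch and a compact subinterval $I$. Take $\eta>0$ with $Q_\theta'-2\eta>P_0$ on $I$, and a smooth $\phi$ with $|\phi-Q_\theta'|<\eta/2$ on $I$. Wherever $V_\sigma'=\phi\pm\eta$, equation (7) gives

$$
\nu V_\sigma''=H(r,Q_\theta')-H(r,\phi\pm\eta)+o(1).
$$

This has sign $\mp$ and is bounded away from zero. For small $\sigma$, the derivative $V_\sigma'$ therefore cannot leave the strip $|V_\sigma'-\phi|<\eta$ as $r$ increases. It also meets the strip in any fixed subinterval of $I$, by the convergence of $V_\sigma$ and the mean value theorem. This proves the claim. On the lower branch, use the same argument with $r$ decreasing.

For (i), the drifts converge locally uniformly on $(s_\theta,1)$ to $H_z(r,\Phi_\theta')$. This function is continuous and positive, so its ODE has a unique solution. By (12), it tends to $f'(\mu^{\gamma-1})=\mu$ as $r\to1$, so that solution reaches $1$ in finite time. Tightness and uniqueness give convergence of the paths until they reach $1-\eta$.

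To return to $1-2\eta$ afterwards, the process must cross an interval on which its drift is positive. This requires $\sigma W$ to oscillate by at least $\eta$. On a bounded time interval, that event has probability tending to zero. Since $\eta$ is arbitrary, (i) follows.

For (ii), Proposition 1 shows that $V_d$ is on the lower branch near $s_\theta$ when $\theta$ is sufficiently negative. For small $\sigma$, the drift is then negative on a fixed interval between $r_0$ and $s_\theta$. The same crossing argument applies. ∎

## 5 Examples

**Example 1 (Fixed elasticity $a_1<2$).** Take the model of [17] with every parameter except $\sigma$ fixed. For $1<a_1<2$, the profit (2) is integrable. For $a_1\le1$, the price cap $p_0\ge c_v$ of [17] gives a bounded, nonnegative, increasing profit. In both cases $\kappa_\sigma\to0$, so $V_\sigma\to V_d$ for every fixed penalty $C_L$. A subsidy $C_U\sim k\nu^{-\gamma}$ with $k<\kappa^*$ leaves this limit unchanged, although the subsidy tends to infinity.

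**Example 2 ($\gamma=2$).** Here $Z(\xi)=\delta^{-3}(\delta^2\xi^2+2\delta\xi+2)$, so

$$
\kappa^*=\frac{\delta^3}{2},\qquad
\frac1\ell=\frac1\delta\int_0^\infty e^{-x}\Big(1+x+\frac{x^2}2\Big)^2dx=\frac{19}{\delta}.
$$

The critical subsidy is asymptotic to $2\delta^3/\sigma^4$. Inside the window, one more unit of subsidy raises $\theta$ by $\delta/(19\alpha)$. Without a subsidy, the critical elasticity satisfies $2-a^*\sim a_0\sigma^2/(4c_v\delta^3)$, and the window has width of order $\sigma^6$.

**Example 3 (A small cost of recycled input).** Fix $2<a_1<1+\gamma$ and $C_U=0$. Let recycled material cost $\epsilon c_v$ per unit, where $0<\epsilon=\epsilon(\sigma)\to0$. With $c=c(a_1)$, the profit becomes

$$
G_\sigma(r)=c\,r^{a_2}(1-r+\epsilon r)^{1-a_1}.
$$

It satisfies (A1)–(A2) with $\beta=a_1-1$. The substitution $y=\epsilon x$ gives $\int_0^1G_\sigma\sim c\,\epsilon^{2-a_1}/(a_1-2)$. Lemma 9 therefore provides a critical cost

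$$
\epsilon^*\sim\Big(\frac{c\,\nu^{\gamma-1}}{(a_1-2)\kappa^*}\Big)^{1/(a_1-2)}=o(\nu).
$$

Suppose that $(1-\epsilon/\epsilon^*)/\nu^\gamma\to\tau\in\mathbb R$. The same substitution gives $\int_0^\nu(-\partial_\epsilon g)\,dy\sim c\,\epsilon^{1-a_1}$. Hence $\nu^{-1}\int_0^\nu\Delta g\,dy\to(a_1-2)\kappa^*\tau$, and $\Delta g$ has constant sign. On $[\eta\nu,1]$ we have $|\Delta g|\le M_\eta\nu^{\gamma-\beta}\epsilon^*/\nu\to0$. Theorem 8 gives

$$
V_\sigma\to Q_\theta,\qquad\theta=(a_1-2)\kappa^*\ell\tau/\alpha .
$$

Monotonicity in $\epsilon$ extends this to $\tau=\pm\infty$. The full transition thus also occurs at a fixed elasticity.

## 6 Conclusion

Under (A1)–(A2), the deterministic model describes the regulated model with small noise when the index stays below $\kappa^*$, and fails to do so when it stays above. The two regimes are joined by a window in which every other nonnegative, locally Lipschitz viscosity solution of the deterministic equation appears as a limit. None of these limits depends on the penalty at zero recycling.

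The center of the window is defined implicitly in Lemma 9, and we have computed only its leading term. We have not obtained rates of convergence. The borderline elasticity $a_1=1+\gamma$ is also not covered. There the profit and the holding cost have the same order near full recycling, so the layer equation would acquire an additional term.

## A Proof of Proposition 3

**Lemma 13 (Comparison).** *Let $b$ be bounded and measurable. Suppose $D\in W^{2,1}(0,1)$ satisfies $\nu D''-bD'\ge\alpha D$ almost everywhere, and $D'(0)\ge0\ge D'(1)$. Then $D\le0$.*

*Proof.* With $\rho=\exp(-\nu^{-1}\int_0^yb)$, we have $(\nu\rho D')'\ge\alpha\rho D$. Multiplying by $D^+$ and integrating by parts gives $\int_0^1\rho\,(D^+)^2\le0$. ∎

By linearization, Lemma 13 compares subsolutions and supersolutions of (8). It also applies when $h$ is truncated in $z$.

*Barriers.* In the variable $r$, the function

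$$
\underline Q(r)=-C_L\sqrt\nu\,\Big[\tfrac13\big((1-r/\sqrt\nu)^+\big)^3+\frac{2+\delta}{\alpha}\Big]
$$

is a subsolution of (7). Indeed, $\underline Q'(0)=C_L$, $\underline Q'(1)=0\le C_U$, $\nu\underline Q''\ge-2C_L\sqrt\nu$, and $H(r,\underline Q')\ge-\delta C_L\sqrt\nu$.

For the upper barriers, take $a\ge0$ and a nonnegative $\phi\in L^1(0,\nu)$. Put $N=a+\nu^{-1}\int_0^\nu\phi$. Define $\Psi$ by $\Psi(1)=0$ and

$$
-\Psi'(y)=
\begin{cases}
a+\nu^{-1}\int_0^y\phi, & y\le\nu,\\
N(2-y/\nu)^+, & y\ge\nu .
\end{cases}
$$

Then

$$
0\le\Psi\le2\nu N,\qquad 0\le-\Psi'\le N\mathbf 1_{[0,2\nu]},\qquad \nu\Psi''+\phi\mathbf 1_{[0,\nu]}\le N .
\tag{17}
$$

With $(a,\phi)=(C_U,g)$, we have $N\le\kappa_\sigma\nu^{-\gamma}$. By (17) and (A1),

$$
\bar v=\Psi+\alpha^{-1}\big[N+(\gamma-1)(2\nu N)^q+A\nu^{-\beta}\big]
$$

is a supersolution. If $\kappa_\sigma\le\bar\kappa$, then $\bar v\le M\nu^{-\gamma}$.

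*Existence.* Let $h_n$ be $h$ with its second argument truncated to $[-n,n]$. Map $\hat v\in C^1[0,1]$ to the solution of

$$
\nu v''-\alpha v=-g-h_n(y,-\hat v')
$$

with the boundary conditions of (8). This map is continuous. Its range lies in a fixed translate of a bounded subset of $W^{2,\infty}$, so it is precompact in $C^1[0,1]$. Schauder's theorem gives a fixed point $v\in W^{2,1}$.

For $n\ge\max\{N,C_L\}$, the truncation does not affect the barriers, so $v$ lies between them. Since $h_n(y,z)\ge-\delta z^+$,

$$
\nu w'\ge-\delta w^+-\alpha\max\bar v .
\tag{18}
$$

Integrating (18) backward from $y=1$ bounds $w$ from above. Integrating it forward from $y=0$ then bounds $w$ from below. Neither bound depends on $n$, so the truncation is inactive for large $n$.

*Proof of (i).* The lower barrier gives $v\ge-M\sqrt\nu$.

Suppose that $\{w<0\}$ has a component. Then $w$ vanishes at both of its ends. On it, with $E=\exp(\delta(y-y^2/2)/\nu)$,

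$$
\nu(Ew)'=E\,(g-\alpha v).
$$

The derivative $(Ew)'$ must be negative at some point of the component and positive at a later one. But $g-\alpha v$ is strictly decreasing there, which is a contradiction. Hence $w\ge0$.

Choose $M_1>C_L$ with $(\gamma-1)M_1^{q-1}>2\delta$ and $(\gamma-1)M_1^q>2\alpha$. Fix $y_0\in(0,1]$, and put

$$
z_0=M_1\big(y_0^{-\gamma}+y_0^{-1}v^+(y_0)^{1/q}\big).
$$

Since $v$ is nonincreasing, for $y\ge y_0$ we have

$$
h(y,z_0)+g-\alpha v\ge(\gamma-1)(y_0z_0)^q-\delta z_0-\alpha v^+(y_0)>0 .
$$

So $w$ cannot cross the level $z_0$ downward on $[y_0,1]$. As $w(1)=C_L<z_0$, we conclude that $w(y_0)<z_0$.

*Proof of (ii).* The upper barrier bounds $v$. For $y\ge\nu$, part (i) then gives $w\le M\nu^{1-\gamma}/y$, because $\gamma/q=\gamma-1$. Integrating (18) backward from $y=\nu$ gives $w\le M\nu^{-\gamma}$ on $[0,\nu]$.

*Proof of (iii).* For $z\ge0$, we have $h_z(y,z)=\gamma y^qz^{q-1}-\delta(1-y)$. Part (ii) therefore gives $|b|\le M(1+y/\nu)$. In particular, $b$ is uniformly bounded on $[0,2\nu]$.

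Construct $\Psi$ from $(a,\phi)=(|\Delta C_U|,|\Delta g|)$, so that $N=N_\sigma$. By (9), (17) and Lemma 13,

$$
\pm D\le\Psi+\alpha^{-1}\Big(MN_\sigma+\sup_{[\nu,1]}|\Delta g|\Big).
$$

This completes the proof. ∎

## B Proof of Proposition 1

*Step 1: the shape of a solution.* Let $Q\in\mathcal S$, and put $\psi=\alpha Q-G+m$. Equation (4) holds almost everywhere and $H\ge-m$, so $\psi\ge0$ on $[0,1)$. By (3), $\psi>0$ near $r=1$.

Let $(r_-,r_+)$ be a component of $\{r\in(0,1):\psi(r)>0\}$. At a local maximum of $Q-\int P_0$, the subsolution inequality would give $\alpha Q-G\le H(r,P_0)=-m$. Hence this function has no local maximum in the component. It therefore decreases on $(r_-,s)$ and increases on $(s,r_+)$, for some $s\in[r_-,r_+]$. Consequently,

$$
Q'=P_-(r,\alpha Q-G)\ \text{ on }(r_-,s),\qquad Q'=P_+(r,\alpha Q-G)\ \text{ on }(s,r_+).
$$

These identities hold almost everywhere, and then everywhere because their right sides are continuous. Let $s_Q$ be the point $s$ of the component with $r_+=1$.

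*Step 2: $Q\ge V_d$.* Along any controlled path, for almost every $t$,

$$
\frac{d}{dt}\big(e^{-\alpha t}Q(r(t))\big)\le-e^{-\alpha t}\big(G(r(t))-u(t)\big).
\tag{19}
$$

Indeed, an absolutely continuous path has zero derivative almost everywhere on the preimage of a null set. So at almost every time with $\dot r\ne0$, equation (4) holds classically at $r(t)$ and gives (19). When $\dot r=0$, we have $u=m(r)$, and (19) reduces to $\psi\ge0$. Integrating (19) and using $Q\ge0$ gives $Q\ge V_d$.

*Step 3: $Q=V_d$ up to $s_Q$.* Let $r_0\in(0,1)$ with $r_0\le s_Q$. If $\psi(r_0)=0$, hold the state at $r_0$. Otherwise, let $s$ be the switching point of the component containing $r_0$. Follow the drift $H_z(r,P_-)$ if $r_0\le s$, and the drift $H_z(r,P_+)$ if $r_0>s$. These drifts are continuous and nonzero inside the component. If the path reaches an endpoint in $(0,1)$, where $\psi=0$, hold it there.

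The path cannot reach $0$, since $H_z\ge-\delta r$. It stays away from $1$, since $r_0\le s_Q$. Its control is bounded, and equality holds in (19). Hence $Q(r_0)=V_d(r_0)$.

If $s_Q>0$, the equality extends to $r_0=0$. To see this, use $u=1$ for a short time $t$, which gives $V_d(0)\ge-t+e^{-\alpha t}Q(r(t))$, and let $t\to0$. In particular, $s_Q=1$ implies $Q=V_d$.

*Step 4: the upper branch near $r=1$.* By (3), (12) and $f(x_1)<0$, there is $r_1\in(\frac12,1)$ such that $H(r,x_1y^{-\gamma})<-G(r)$ on $[r_1,1)$. For such $r$ and $e\ge-G(r)$, we have $P_+(r,e)>x_1y^{-\gamma}$. Hence

$$
0<\partial_eP_+=1/H_z(r,P_+)\le1/b_0 .
\tag{20}
$$

Since $P_+(r,0)=(\mu r)^{\gamma-1}y^{-\gamma}$, every nonnegative solution of (5) near $1$ satisfies

$$
\big|\Phi'-(\mu r)^{\gamma-1}y^{-\gamma}\big|\le(\alpha\Phi+G)/b_0 .
$$

Gronwall's inequality gives $\Phi=O(y^{1-\gamma})$, and then

$$
y^\gamma\Phi'\to\mu^{\gamma-1}\quad\text{as }r\to1 .
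\tag{21}
$$

*Step 5: proof of (i).* Take $G_\sigma=\min\{G,G(1-\nu)\}$ and $C_U=0$, so that $\kappa_\sigma=O(\nu^{\gamma-\beta})\to0$. Lemmas 4 and 6(ii) produce $Q\in\mathcal S$ with $y^\gamma Q'\le x_1<\mu^{\gamma-1}$ near $1$. By (21), $s_Q=1$. Step 3 gives $Q=V_d$, which proves (i). We also obtain $y^\gamma V_d'\le x_1$ near $1$.

*Step 6: proof of (ii).* Suppose $\Phi$ solves (5) and $\Phi\ge V_d$ on an interval. Then $H(r,V_d')\le\alpha\Phi-G$ almost everywhere there, so $V_d'\le\Phi'$. Thus

$$
\Phi-V_d\ \text{ is nondecreasing on that interval.}
\tag{22}
$$

It follows that $\Phi_0\ge V_d+1$ to the right of $\frac12$, so $\Phi_0$ stays in the domain of (5). It cannot blow up before $r=1$, because $P_+$ grows sublinearly in $e$, locally uniformly in $r$. By (21), $\Phi_0\to\infty$ as $r\to1$.

In terms of $E=\Phi-\Phi_0$, equation (5) becomes $E'=F(r,E)$ with $F(r,0)=0$. By (20), $F$ is Lipschitz in $E$, with constant $\alpha/b_0$, for $r\ge r_1$ and $E\ge-\Phi_0(r)$. The terminal problem $E(1)=\theta$ therefore has a unique solution near $1$. The same bound shows that $E(1-)$ is finite for every nonnegative solution $\Phi$ near $1$, so each such solution is some $\Phi_\theta$. The two limits in (ii) follow from (21) and $y^\gamma V_d'\le x_1$.

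*Step 7: proof of (iii).* The function $\Phi_\theta$ is increasing and nonnegative on $(s_\theta,1)$, so it has a limit at $s_\theta$. If $s_\theta>0$, this limit equals $V_d(s_\theta)$, since otherwise the solution could be continued above $V_d$. Thus $Q_\theta$ is well defined.

Let $Q\in\mathcal S$ with $Q\ne V_d$. Then $s_Q<1$, and $Q$ solves (5) on $(s_Q,1)$. So $Q=\Phi_\theta$ near $1$ for some $\theta$. By Steps 2 and 3 and (22), the set $\{r\in(0,1):Q>V_d\}$ is an interval $(s',1)\subset(s_Q,1)$, and $Q=V_d$ on $[0,s')$. Uniqueness for (5) gives $s'=s_\theta$ and $Q=Q_\theta$.

Finally, fix $r_2\in[r_1,1)$. If $s_\theta<r_2$, then $E(r_2)\ge-\Phi_0(r_2)$, and Gronwall's inequality gives $\theta\ge-e^{\alpha/b_0}\Phi_0(r_2)$. Hence $s_\theta\to1$ as $\theta\to-\infty$. ∎
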